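# On the Frequentist Regret of Linear Thompson Sampling with Arbitrary Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Thompson sampling (LinTS) has frequentist regret $\widetilde O(d^{3/2}\sqrt T)$ when its posterior standard deviation is inflated by about $\sqrt d$, while the minimax rate is $\widetilde\Theta(d\sqrt T)$. Hamidi and Bayati showed that the uninflated algorithm can fail when the parameter has norm of order $\sqrt d$. We prove that every inflation factor between $1$ and $c\sqrt{d/\log T}$ leads to linear regret, provided $d$ is at least polylogarithmic in $T$. The examples have a fixed action set, a parameter in the unit ball, and exactly the Gaussian noise that LinTS assumes. It follows that the worst-case regret of optimally inflated LinTS is $\widetilde\Theta(d^{3/2}\sqrt T)$. When action sets may depend on the past, we extend this lower bound to every policy that accesses the current set through polynomially many linear optimizations.

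## 1. Introduction

An online experiment is costly because some participants receive inferior treatments. Bandit algorithms are designed to keep this cost, the *regret*, small. When treatments are described by $d$ features, the standard model is the stochastic linear bandit. Its minimax regret over $T$ rounds is $\widetilde\Theta(d\sqrt T)$, which optimistic algorithms such as OFUL attain (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Each of their decisions can be NP-hard to compute. LinTS, the linear version of the heuristic of Thompson (1933), needs only one linear optimization per round.

The Bayesian regret of LinTS is $\widetilde O(d\sqrt T)$ (Russo and Van Roy 2014). Its frequentist analyses multiply the posterior standard deviation by an inflation factor $\iota=\widetilde\Theta(\sqrt d)$ and give $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal 2013b, Abeille and Lazaric 2017).

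Hamidi and Bayati (2020) argued that this loss cannot be avoided, by constructing examples with linear regret. Their proofs treat only $\iota=1$, so they do not rule out a better rate at an intermediate value such as $\iota=d^{1/4}$. Their parameters also have norm of order $\sqrt d$, whereas the minimax rate concerns the unit ball. Gopalan (2026) recently obtained $O(d\sqrt T)$ regret on fixed action sets with a sampler that updates its mean only occasionally. He asks whether ordinary LinTS attains $\widetilde O(d\sqrt T)$ in the same setting. He also asks whether one linear optimization per round still suffices when action sets change.

This paper makes two contributions.

1. **Every inflation level.** For $1\le\iota\le c\sqrt{d/\log T}$ and $d\ge\operatorname{polylog}T$, LinTS has regret $\Omega(T)$ on some fixed action set, with a parameter in the unit ball and standard normal noise. Larger values of $\iota$ over-explore. Hence $d^{3/2}\sqrt T$ is the true rate of optimally tuned LinTS, up to logarithms (Theorem 1). The case $\iota=1$ answers Gopalan's first question negatively.

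2. **Every oracle-based policy.** Against adaptively chosen action sets, a policy that makes $Q$ linear optimizations over the current set per round has regret $\Omega(\min\{T,d^{3/2}\sqrt{T/\log(QT)}\})$ (Theorem 2). This is tight up to factors polylogarithmic in $T$. It covers data-driven inflation, and it answers the second question negatively for adaptive action sets.

### 1.1. Other related literature

Jaiswal et al. (2026) give an $\Omega(d^{3/2}\sqrt T)$ lower bound when the variance is inflated by a factor of order $d$. Our Example 3 concerns that regime and is included for completeness. The new work in Theorem 1 is for smaller inflation. Uninflated LinTS is near-optimal on smooth, strongly convex action sets (Abeille et al. 2025). Zhang (2022) gives a failure example for a finite model class and reaches the minimax rate by modifying the likelihood.

Adaptive sampling is known to bias sample means (Nie et al. 2018). Purpose-built adaptive designs can also make the error in one coordinate grow with the dimension (Khamaru et al. 2021, Lin et al. 2023). Here we must show that LinTS produces such a design by itself. Two ideas come from Hamidi and Bayati (2020): trapping the algorithm on an uninformative arm, and aligning an adversarial arm with the estimation error. Hiding a spike on a ball is a classical device in oracle lower bounds (Brieden et al. 2001).

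### 1.2. Organization

Section 2 gives the model. Section 3 presents the examples behind Theorem 1, and Section 4 treats oracle-based policies. Section 5 discusses what remains open. The detailed proofs are in the appendices.

## 2. Setting and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M=\sqrt{x^\top Mx}$, and $\Phi$ for the standard normal distribution function. Throughout, $T\ge3$ and $L=\log T$. The letters $c,C$ denote positive absolute constants that may change between occurrences. They do not depend on the tuning constants $C_1$ and $\eta$ introduced below. "With high probability" means with probability at least $1-C/T$.

In round $t$, a policy chooses $\widetilde A_t$ from a compact set $\mathcal A_t\subset\mathbb R^d$. It observes $Y_t=\langle\Theta^\star,\widetilde A_t\rangle+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,1)$. An instance is *normalized* if $\Theta^\star$ and all actions lie in the unit ball. For deterministic $\Theta^\star$,
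$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{A\in\mathcal A_t}\langle\Theta^\star,A\rangle-\langle\Theta^\star,\widetilde A_t\rangle\Big].$$
LinTS with inflation $\iota$ computes
$$\Sigma_t^{-1}=I+\sum_{s<t}\widetilde A_s\widetilde A_s^\top,\qquad\widehat\Theta_t=\Sigma_t\sum_{s<t}\widetilde A_sY_s.$$
It draws $\widetilde\Theta_t=\widehat\Theta_t+\iota\Sigma_t^{1/2}g_t$ with a fresh $g_t\sim\mathcal N(0,I)$. It then plays the action with the largest *sampled value* $\langle A,\widetilde\Theta_t\rangle$. The factor $\iota\ge1$ may depend on $d$ and $T$.

A prior covariance $\lambda I$ is handled by rescaling an instance to $(\lambda^{-1/2}\mathcal A,\lambda^{1/2}\Theta^\star)$. Replacing our action sets by their convex hulls changes none of the results.

## 3. No level of inflation is minimax optimal

**Theorem 1.** *Let $d\ge C\log^{160}T$. For every $\iota\ge1$ there is a normalized instance with a fixed action set on which LinTS satisfies*
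$$\operatorname{Regret}(T)\ge c\min\Big\{T,\ d^{3/2}\sqrt{T/\log T}\Big\}.$$
*If $\iota^2\le cd/\log T$, the instance satisfies $\operatorname{Regret}(T)\ge cT$.*

We have not tried to optimize the exponent $160$. It affects only the logarithmic factors in the following consequence.

**Corollary 1.** *For all $d\ge C$ and $T\ge3$,*
$$\inf_{\iota\ge1}\ \sup\ \operatorname{Regret}(T)=\widetilde\Theta\big(\min\{T,d^{3/2}\sqrt T\}\big),$$
*where the supremum is over normalized instances with a fixed action set, and $\widetilde\Theta$ hides factors polylogarithmic in $T$.*

### 3.1. Intuition

The first two examples share one design. Write parameters as $(\psi,\phi,\theta)\in\mathbb R\times\mathbb R\times\mathbb R^m$, leaving any further coordinates unused. Set $\gamma=1/200$ and
$$\Theta^\star=(4\gamma,\tfrac12,0).$$
There are three kinds of arms:

- the *optimal arm* $A^\star=(0,16\gamma,0)$, with mean $8\gamma$;
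- the *safe arm* $(1,0,0)$, with mean $4\gamma$;
- *decoys* of the form $(0,\alpha,x)$, with a common small $\alpha\in(0,8\gamma]$ and mean $\alpha/2$.

Since $\theta^\star=0$, the estimate $\widehat\theta_t$ is pure error. LinTS prefers decoys that correlate with this error, so their rewards tend to fall short of its predictions. Least squares charges part of each shortfall to the shared coordinate $\phi$. Contributions from all $m$ coordinates accumulate, and $\widehat\phi_t$ becomes very negative.

While this bias builds up, the best decoy has a larger sampled value than $A^\star$. Later the safe arm takes over. It reveals nothing about $\phi$, so the bias persists.

To make this rigorous, we study the *reduced run*: LinTS with $A^\star$ deleted from the action set. Let $M_t$ be the largest sampled value of a decoy in that run, and define
$$\mathcal H=\{16\gamma\widetilde\phi_t<M_t\text{ for all }t\le T\}.$$
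On $\mathcal H$, the actual run driven by the same randomness coincides with the reduced run and never plays $A^\star$. Hence
$$\operatorname{Regret}(T)\ge4\gamma T\,\mathbb P(\mathcal H).\tag{1}$$

The first lemma says that the safe arm does take over.

**Lemma 1.** *There are absolute constants $p_0,C_0>0$ such that the following holds in the reduced run with probability at least $p_0$. We have $\widehat\psi_t\le1$ for all $t$, and a decoy is played in at most $C_0\iota^2$ of the rounds with $M_t\le\gamma$. The same holds if the decoys are redrawn independently in every round.*

### 3.2. Example 1: Small inflation and coordinate decoys

For a sufficiently large absolute constant $C_1$, let
$$K=\lceil C_1\iota^2L\rceil,\qquad m=K^{80},\qquad\alpha=K^{-63}.$$
The decoys are the $2m$ vectors $(0,\alpha,\pm e_i/2)$.

**Lemma 2.** *Suppose $m\le T$. With probability at least $p_0/2$, the reduced run has $\widehat\phi_t\le2$ in every round, and $\widehat\phi_t\le-K/3$ in every round preceded by at least $2m$ decoy plays.*

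The proof compares LinTS with a process in which $\phi$ has no effect on decisions. In that process we condition on the magnitudes of all coordinate estimates. The remaining signs are independent across coordinates, and each coordinate pushes $\widehat\phi_t$ downward on average. The resulting concentration is strong enough to survive the change of measure back to LinTS.

**Proposition 1.** *If $m+2\le d\le T$, then $\operatorname{Regret}(T)\ge cT$ in Example 1.*

In particular, ordinary LinTS has linear regret up to time $\exp(cd^{1/80})$ on an explicit set of fewer than $2d$ arms.

### 3.3. Example 2: Moderate inflation and random decoys

Coordinate decoys respond too weakly to $\widehat\theta_t$ when $\iota$ is close to $\sqrt d$. We therefore use exponentially many dense decoys. Fix a sufficiently small absolute constant $\eta$, assume $\iota^2\ge\eta^{-8}L$, and set
$$m=\lceil\eta^{-4}\iota^2L\rceil,\qquad b=\eta\iota,\qquad\nu=\iota^4/\eta,\qquad\alpha=\nu^{-1/2}.$$
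Let $\Pi$ be a Poisson process on $\mathbb R^m$ with intensity $\Lambda\cdot\mathcal N(0,I_m)$, where $\Lambda=3L/\Phi(-b)$. The decoys are $\alpha(0,1,x)$ for $x\in\Pi$.

We first analyze the *refreshed run*. This is the reduced run with $\Pi$ replaced in round $t$ by an independent copy $\Pi_t$. Put $s_n=\sqrt{m\nu/(\nu+n)}$.

**Lemma 3.** *Suppose $m\le T$. With probability at least $1-\eta$, every round $t\le T$ of the refreshed run satisfies the following, where $n$ is the number of earlier decoy plays:*
$$\tfrac12\eta^{3/2}s_n\le M_t\le\alpha+2\eta^{3/2}s_n,\qquad
\widetilde\phi_t\le\begin{cases}\tfrac12+C\eta^2s_n,&n<\nu,\\[2pt]\tfrac12-\eta s_n/25,&n\ge\nu.\end{cases}$$

The ordering $\eta^2\ll\eta^{3/2}\ll\eta$ drives the example. The decoys dominate the upward fluctuations of $\widetilde\phi_t$, and the bias eventually dominates the decoys. The next lemma removes the refreshing.

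**Lemma 4.** *Suppose $m\le T$. The reduced run on $\Pi$ and the refreshed run can be coupled so that, with probability at least $1-2\eta$, they have the same samples, actions and values $M_t$ in all rounds.*

**Proposition 2.** *If $m+2\le d\le T$, some realization of $\Pi$ gives a normalized instance with a fixed finite action set and $\operatorname{Regret}(T)\ge cT$.*

### 3.4. Example 3: Large inflation and over-exploration

Let $m=d-1$ and $r=\iota m/\sqrt{8(m+T)}$. Take
$$\mathcal A=\{e_1\}\cup\{(0,x):\|x\|\le1\},\qquad\Theta^\star=\Delta e_1,\qquad\Delta=\min\{1,r/2\}.$$

**Proposition 3.** *If $d\ge C$, then $\operatorname{Regret}(T)\ge c\min\{T,\iota d\sqrt T\}$ in Example 3.*

*Proof of Theorem 1 and Corollary 1.* If $T<d$ or $\iota^2>cd/L$, apply Proposition 3. Otherwise apply Proposition 1 when $\iota^2<\eta^{-8}L$, and Proposition 2 when $\iota^2\ge\eta^{-8}L$. The condition $m+2\le d$ follows from $d\ge CL^{160}$ in the first case and from $\iota^2\le cd/L$ in the second.

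For the corollary, Proposition 3 covers the remaining range $d<CL^{160}$. The upper bound is that of Agrawal and Goyal (2013b) and Abeille and Lazaric (2017). ∎

## 4. Adaptive Inflation and Other Oracle-Based Policies

One might hope to avoid Theorem 1 by choosing the inflation from the data, as in the TS-AI algorithm of Hamidi and Bayati (2020). One could also change the sampling distribution altogether. Neither helps in the worst case when action sets can react to the past.

A *$Q$-query policy* accesses $\mathcal A_t$ only during round $t$. It submits at most $Q$ adaptively chosen nonzero vectors $q$, receives a maximizer of $\langle A,q\rangle$ over $\mathcal A_t$ for each, and plays one of these answers. Its computation, memory and randomization are unrestricted. LinTS, TS-AI and the algorithms of Gopalan (2026) are all $1$-query policies.

Action sets are *adaptive* if $\mathcal A_t$ may depend on $\Theta^\star$ and on earlier actions and rewards. OFUL retains its $\widetilde O(d\sqrt T)$ guarantee in this setting.

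**Theorem 2.** *Let $d\ge C\log(QT)$. Every $Q$-query policy has a normalized instance with adaptive action sets on which*
$$\operatorname{Regret}(T)\ge\frac1{20}\min\bigg\{T,\ \frac{d^{3/2}\sqrt T}{\sqrt{\log(10QT)}}\bigg\}.$$

Each action set is a small ball together with one long arm pointing along the current estimation error. That error is nearly orthogonal to every query the policy can form, so the oracle is unlikely ever to return the long arm.

The dependence on $Q$ is essentially correct. Consider the policy that draws $Q$ independent LinTS samples, queries each, and plays the answer with the largest sampled value. Using several samples to gain optimism is a known device (Agrawal and Jia 2017), and the standard analysis gives the following bound.

**Proposition 4.** *Let $d\ge C\log(QT)$. With suitable inflation, this policy has regret at most $Cd^{3/2}\sqrt{T/\log(eQ)}\,\log T$ on every normalized instance with adaptive action sets.*

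## 5. Conclusion and Discussion

The extra factor $\sqrt d$ belongs to LinTS itself. It appears at every constant level of inflation, with a fixed action set, a bounded parameter and the correct noise model. With adaptive action sets, it is the price of relying on linear optimization over the current set.

Three limitations remain. First, at $\iota=1$ our linear regret lasts until time $\exp(d^{\Omega(1)})$, whereas the unnormalized examples of Hamidi and Bayati (2020) last until $\exp(\Omega(d))$. Second, the logarithmic factors in Corollary 1 are not determined. Third, Theorem 2 does not cover action sets chosen in advance, or policies that may query earlier action sets.

## Appendix A. Proofs of Section 3

In Examples 1 and 2 we have $T\ge m$. Thus $T$ exceeds any required absolute constant once $C_1$ is large or $\eta$ is small.

### Proof of Lemma 1

Draw the successive rewards of the safe arm in advance. Let $W_j$ be the sum of their first $j$ noise terms. After $j$ safe plays, the estimate of $\psi$ is $\mu_j=(4\gamma j+W_j)/(j+1)$.

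By the strong law of large numbers, there is an $a$ such that $\mathbb P(|W_j|\le a+\gamma j\text{ for all }j)\ge1/2$. Choose $j_0$ with $\gamma j_0\ge a+\gamma$. Require $W_1,\dots,W_{j_0}\in[0,\gamma]$, and impose the preceding bound on the increments after $j_0$. This event has probability $2p_0>0$, an absolute constant. On it, $W_1\ge0$ and $|W_j|\le\gamma j$, so $2\gamma\le\mu_j\le1$ for all $j\ge1$.

Condition on such a reward sequence. Let $\pi_j$ be the probability that $\mathcal N(\mu_j,\iota^2/(j+1))$ is at most $\gamma$. Then $\pi_0\le2/3$ and $\pi_j\le\frac12e^{-\gamma^2j/(2\iota^2)}$ for $j\ge1$.

We use the ratio argument of Agrawal and Goyal (2013a). Since $\Sigma_t$ is block diagonal, $\widetilde\psi_t$ and $M_t$ are independent given the past. Suppose there have been $j$ safe plays, and let $u$ be the conditional probability that $M_t\le\gamma$. A decoy play with $M_t\le\gamma$ has probability at most $u\pi_j$. A safe play has probability at least $u(1-\pi_j)$.

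There is at most one safe play for each value of $j$. The expected number of decoy plays with $M_t\le\gamma$ is therefore at most
$$\sum_{j\ge0}\frac{\pi_j}{1-\pi_j}\le2+\frac{3\iota^2}{\gamma^2}.$$
Markov's inequality completes the proof. ∎

### Proof of Lemma 2

Consider the history before some round. Let $n_i$ count the plays of the pair $(0,\alpha,\pm e_i/2)$, and put $n=\sum_in_i$. Let $\sigma_{ij}$ and $Y_{ij}$ be the sign and reward at the $j$th play of pair $i$. Define
$$S_{ij}=\sum_{l\le j}\sigma_{il}Y_{il},\quad S_i=S_{i,n_i},\quad D_i=\sum_{j\le n_i}\sigma_{ij},\quad R=\sum_{i,j}Y_{ij},\quad F=\sum_i\frac{D_iS_i}{4+n_i}.$$
In the $(\phi,\theta)$ block, $\Sigma_t^{-1}$ has diagonal entries $1+\alpha^2n$ and $1+n_i/4$. Its only off-diagonal entries are $\alpha D_i/2$, between $\phi$ and $\theta_i$. Taking a Schur complement gives
$$\widehat\phi=\frac{\alpha(R-F)}{\omega},\qquad\widetilde\phi\sim\mathcal N\Big(\widehat\phi,\frac{\iota^2}\omega\Big),\qquad\omega=1+\alpha^2\Big(n-\sum_i\frac{D_i^2}{4+n_i}\Big).\tag{2}$$
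The decoy with index $i$ and sign $\sigma$ has sampled value $\alpha\widetilde\phi+\sigma U_i$, where
$$U_i=U_i^0-\frac{\alpha D_i\widetilde\phi}{4+n_i},\qquad U_i^0\sim\mathcal N\Big(\frac{S_i}{4+n_i},\frac{\iota^2}{4+n_i}\Big).\tag{3}$$
Given the history, $\widetilde\psi,\widetilde\phi,U_1^0,\dots,U_m^0$ are independent.

Call a history *regular* if it and all its prefixes satisfy
$$\max_in_i\le K,\qquad\max_i|S_i|\le K,\qquad\alpha|R|\le1.$$
At a regular history, $1\le\omega\le2$ and $|\widehat\phi|\le1+K^{18}$. Hence, except with conditional probability $T^{-8}$,
$$|\widetilde\phi-\widehat\phi|\le4\iota\sqrt L\le K/10,\qquad\alpha|\widetilde\phi|\le\delta:=2K^{-45}.\tag{4}$$

**Step 1: Regularity.** The signed noise terms of a pair, in order of play, are independent standard normals. So are the noise terms of successive decoy plays. Gaussian tail bounds and a union bound give the following with high probability:

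- $|S_{ij}|\le4\sqrt{jL}\le K$ for all $i$ and all $j\le K$;
- $\alpha|R|\le\alpha^2mK+3\alpha\sqrt{mKL}\le1$ whenever $n\le mK$;
- at every regular history, (4) holds and each $U_i^0$ is within $4\sqrt L$ standard deviations of its mean.

At a regular history, a decoy with $n_i\ge K/2$ then has sampled value at most $2\delta+8\iota\sqrt{2L/K}\le\gamma$. On the event of Lemma 1, induction over rounds gives $n_i\le\lceil K/2\rceil+C_0\iota^2\le K$. Thus all histories are regular.

Call pair $i$ *degenerate* if $|S_{ij}|\le K^{-3}$ at one of its first $K$ plays. Each new $S_{ij}$ has conditional density at most $1/2$. The expected number of degenerate pairs is therefore at most $m/K^2$. Except with probability $2/K$, there are at most $m/(2K)$ of them.

**Step 2: A symmetric process.** At any history, define
$$\tau_i=\max\Big\{\widetilde\psi,\max_{k\ne i}|U_k^0|\Big\},\qquad q_{i\sigma}=\mathbb P(\sigma U_i^0>\tau_i).$$
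Put $\beta=K^{-43}$. Let $\mathbb Q$ be the law of the process that plays decoy $(i,\sigma)$ with probability $(1-\beta)q_{i\sigma}$ and otherwise plays the safe arm. Under $\mathbb Q$, decoy rewards are $\mathcal N(0,1)$ and safe rewards are unchanged.

The *unsigned history* records each safe play with its reward. For each decoy play, it records only the index $i$ and the new value of $|S_i|$. Conditioning on $|U_i^0|$ in (3), with $\operatorname{sgn}(0)=1$, gives
$$q_{i\sigma}=\mathbb P(|U_i^0|>\tau_i)\,\frac{1+\sigma\operatorname{sgn}(S_i)\varrho_i}{2},\qquad\varrho_i=\mathbb E\Big[\tanh\frac{|U_i^0S_i|}{\iota^2}\ \Big|\ |U_i^0|>\tau_i\Big].$$
Both $\mathbb P(|U_i^0|>\tau_i)$ and $\varrho_i$ depend only on the unsigned history.

Conditioning a variable to exceed an independent threshold makes it stochastically larger. Also, $|U_i^0|$ exceeds half the standard deviation of $U_i^0$ with probability at least $1/2$. Therefore
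$$\varrho_i\ge\frac12\tanh\frac{|S_i|}{2\iota\sqrt{4+n_i}}.\tag{5}$$

Write $\varrho_{ij}$ for the value of $\varrho_i$ just before the $j$th play of pair $i$, and put $\chi_{ij}=\operatorname{sgn}(S_{ij})$. The reward at that play has density proportional to $\exp(-(S_{ij}-S_{i,j-1})^2/2)$. So, up to a function of the unsigned history, the $\mathbb Q$-density of a history of fixed length is
$$\prod_{i,j}\big(1+\sigma_{ij}\chi_{i,j-1}\varrho_{ij}\big)\exp\big(\chi_{ij}\chi_{i,j-1}|S_{ij}S_{i,j-1}|\big).$$
The products $\sigma_{ij}\chi_{i,j-1}$ and $\chi_{ij}\chi_{i,j-1}$ parametrize the missing signs bijectively. Given the unsigned history, they are thus all independent, with means $\varrho_{ij}$ and $\tanh|S_{ij}S_{i,j-1}|$ respectively. Hence the $m$ summands of $F$ are conditionally independent, and $F$ has conditional mean
$$\overline F=\sum_i\frac{|S_i|}{4+n_i}\sum_{j\le n_i}\varrho_{ij}\prod_{l=j}^{n_i}\tanh|S_{il}S_{i,l-1}|\ \ge0.\tag{6}$$
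If $\max_i|S_i|\le K$, each summand of $F$ lies in $[-K,K]$. Let $\mathcal B_t$ be the set of regular histories before round $t$ with $F<\overline F-1/\alpha$. Hoeffding's inequality gives
$$\mathbb Q(\mathcal B_t)\le\exp\Big(-\frac1{2\alpha^2mK^2}\Big)=\exp(-K^{44}/2).\tag{7}$$

**Step 3: Change of measure.** Let $p_{i\sigma}$ be the probability that the reduced run plays decoy $(i,\sigma)$ at a regular history. This happens exactly when
$$\sigma U_i>\max\Big\{\widetilde\psi-\alpha\widetilde\phi,\max_{k\ne i}|U_k|\Big\}.$$
Under (4), this event can differ from $\{\sigma U_i^0>\tau_i\}$ only if $|\sigma U_i^0-\tau_i|\le2\delta$. Condition on $\tau_i$ and apply Lemma 5 of Appendix C with $w=2\delta\sqrt{2K}$. Since $Cw\sqrt L\le\beta$,
$$|p_{i\sigma}-q_{i\sigma}|\le\beta q_{i\sigma}+2T^{-8}.$$
Consequently $p_{i\sigma}\le e^{3\beta}(1-\beta)q_{i\sigma}+2T^{-8}$. The probability of a safe play exceeds its $\mathbb Q$-probability by at most $4mT^{-8}$.

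Discarding these additive errors removes mass at most $8T^{-7}$ per round. After that, each decoy play contributes at most $e^{3\beta}$ to the likelihood ratio against $\mathbb Q$, and each safe play contributes at most $1$. The rewards contribute $\exp(\alpha R/2-\alpha^2n/8)\le2$ in total. A regular history has $\beta n\le K^{38}$, so (7) yields
$$\mathbb P(\mathcal B_t)\le2\exp(3K^{38}-K^{44}/2)+8T^{-6}\le T^{-2}.$$

**Step 4: The bias.** Intersect the events of Lemma 1 and Step 1 with the complements of all $\mathcal B_t$. The intersection has probability at least $p_0-2/K-C/T\ge p_0/2$. On it, $\alpha F\ge-1$ by (6), so (2) gives $\widehat\phi\le2$.

If $n\ge2m$, at least $m/K$ pairs have $n_i\ge2$. At least $m/(2K)$ of them are nondegenerate. Keep only the term $j=n_i$ for each of these pairs in (6). By (5) and $\iota\le\sqrt K$, its three factors are at least $cK^{-4}$, $cK^{-4}$ and $cK^{-6}$. Thus
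$$\alpha\overline F\ge c\alpha mK^{-15}=cK^2\ge K.$$
Equation (2) now gives $\widehat\phi\le(2-K)/2\le-K/3$. ∎

### Proof of Proposition 1

Call a round *good* if its history is regular, $\widehat\psi_t\le1$, and the bounds of Lemma 2 hold in that round. This is determined before the round's sample is drawn. The preceding proof shows that all rounds are good with probability at least $p_0/2$.

Consider a good round with $n\ge2m$. By (4), $\widetilde\phi_t<0$ except with probability $T^{-8}$. In that case $16\gamma\widetilde\phi_t<\alpha\widetilde\phi_t\le M_t$.

Now consider a good round with $n<2m$. At least $m/2$ pairs have $n_i\le4$. Each of them independently satisfies $|U_i^0|\ge\iota\sqrt{(\log m)/8}$ with probability at least $\Phi(-\sqrt{\log m})\ge m^{-2/3}$. Except with probability
$$e^{-m^{1/3}/2}+T^{-8}+m^{-9/2}\le m^{-2},$$
we therefore have
$$M_t\ge\iota\sqrt{(\log m)/8}-2\delta\ge\tfrac13\iota\sqrt{\log m},\qquad\widetilde\phi_t\le2+3\iota\sqrt{\log m}.$$
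Since $16\gamma=0.08$, these bounds imply $M_t>\max\{1,16\gamma\widetilde\phi_t\}$.

Also, $\widetilde\psi_t\le1$ with probability at least $1/2$, so such a round is a decoy play with probability at least $1/3$. The expected number of good rounds with $n<2m$ is thus at most $6m$. It follows that
$$\mathbb P(\mathcal H)\ge p_0/2-6/m-T^{-7}\ge p_0/4,$$
and (1) applies. ∎

### Proof of Lemma 3

The parameter choices imply
$$\iota\sqrt L\le\eta^2\sqrt m,\qquad m\le\eta^4\nu,\qquad\sqrt L\le\eta^3b,\qquad\sqrt m/\iota\le2\eta b.\tag{8}$$

**Step 1: The chosen decoy.** Let $v_t=\widetilde\theta_t/\|\widetilde\theta_t\|$ and $B_t=\max_{x\in\Pi_t}\langle x,v_t\rangle$. The components of the points orthogonal to $v_t$ are independent of their components along $v_t$. Add an independent standard normal multiple of $v_t$ to the orthogonal component of the maximizer $x_t$, and call the result $h_t$. Then
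$$x_t=h_t+y_t,\qquad y_t=(B_t-\langle h_t,v_t\rangle)v_t,$$
where $h_t\sim\mathcal N(0,I_m)$ is independent of the past, $\widetilde\Theta_t$ and $B_t$. If $\Pi_t$ is empty, put $B_t=M_t=-\infty$ and draw $h_t$ independently.

We have $\mathbb P(B_t<b)=T^{-3}$, and Lemma 5 gives $\mathbb P(B_t>1.1b)\le3Le^{-b^2/10}$. So, with high probability, all rounds satisfy
$$b\le B_t\le1.1b,\qquad|\langle h_t,v_t\rangle|\le0.1b.\tag{9}$$

From now on, a subscript $j$ on $x,h,y,\varepsilon$ or $\xi$ refers to the round of the $j$th decoy play. Whether a round is a decoy play is determined by $\widetilde\Theta_t$ and $B_t$. Hence the pairs $(h_j,\varepsilon_j)$ are independent standard Gaussian vectors, once extended by fresh draws after the last play. Define
$$N_n=\nu+n,\qquad z_j=(1,x_j),\qquad G_n=\nu I+\sum_{j\le n}z_jz_j^\top,\qquad W_n=\sum_{j\le n}\varepsilon_jh_j,$$
$$R_n=\sum_{j\le n}\varepsilon_j-\frac{\sqrt\nu}2,\qquad(p_n,q_n)=\sqrt{N_n}\,G_n^{-1}\Big(R_n,\sum_{j\le n}\varepsilon_jx_j\Big)\in\mathbb R\times\mathbb R^m.$$
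After $n$ decoy plays, the $(\phi,\theta)$ block of $\Sigma_t^{-1}$ is $G_n/\nu$. Therefore
$$(\widetilde\phi_t-\tfrac12,\ \widetilde\theta_t)=\frac{s_n}{\sqrt m}\,(p_n+\iota\zeta_t,\ q_n+\iota\xi_t),\tag{10}$$
where $(\zeta_t,\xi_t)\sim\mathcal N(0,N_nG_n^{-1})$ given the past.

**Step 2: Concentration.** By Lemma 6 and (8), with high probability, all $0\le i\le n\le T$ satisfy
$$\Big\|\sum_{j\le n}(1,h_j)(1,h_j)^\top-nI\Big\|\le C\eta^2N_n,\qquad|R_n|\le C\sqrt{N_nL},\tag{11}$$
$$|\langle W_i,W_n\rangle-im|\le C\eta^2m\sqrt{N_iN_n}.\tag{12}$$

Call a round *isotropic* if its current matrix satisfies $\|G_n/N_n-I\|\le1/20$. In such a round, the covariance of $(\zeta_t,\xi_t)$ lies between $0.9I$ and $1.1I$. With high probability, every isotropic round $t$ and every set $J$ of isotropic rounds satisfy
$$|\zeta_t|\le C\sqrt L,\qquad0.8\sqrt m\le\|\xi_t\|\le1.2\sqrt m,\qquad\Big\|\sum_{t\in J}\xi_t\xi_t^\top\Big\|\le C(m+|J|L).\tag{13}$$
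The last bound is Lemma 7, applied with $\xi_t$ replaced by zero in the other rounds.

Finally, let $Z_n=\sum_{j\le n}\varepsilon_jy_j\mathbf 1\{\|y_j\|\le2b\}$, stopped after the last play. The process
$$\|Z_n\|^2/N_n+4b^2\sum_{j=n+1}^T1/N_j$$
is a nonnegative supermartingale with initial value at most $4b^2L$. By the maximal inequality, it reaches $\eta^2m$ with probability at most $4\eta^4$. Outside this event, and under (9),
$$\Big\|\sum_{j\le n}\varepsilon_jy_j\Big\|\le\eta\sqrt{mN_n}\quad\text{for all }n.\tag{14}$$
The total failure probability is at most $4\eta^4+C/T\le\eta$. The rest of the proof is deterministic.

**Step 3: The design stays isotropic.** We show by induction that
$$\|G_n/N_n-I\|\le C\eta,\qquad\big\|(p_n,q_n)-(0,W_n/\sqrt{N_n})\big\|\le C\eta\sqrt m.\tag{15}$$
For small $\eta$, (15) and (12) imply isotropy and $\|q_n\|\le2\sqrt m$. The induction uses only these weaker statements, so the constants do not grow. The case $n=0$ is immediate.

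Assume the weaker statements for all indices below $n$, and write $N=N_n$. For $j\le n$, the norm of $q_{j-1}+\iota\xi_j$ lies between $0.7\iota\sqrt m$ and $1.3\iota\sqrt m$. By (9) and (10),
$$y_j=a_j(q_{j-1}+\iota\xi_j),\qquad\frac{\eta}{2\sqrt m}\le a_j\le\frac{2\eta}{\sqrt m}.\tag{16}$$
By (13) and (8), the matrix with rows $\iota\xi_1,\dots,\iota\xi_n$ has norm at most
$$C\iota\sqrt{m+nL}\le C\eta^2\sqrt{mN}.\tag{17}$$
The matrix with rows $q_0,\dots,q_{n-1}$ has norm at most $2\sqrt{mn}$. Hence the matrix with rows $y_j$ has norm at most $C\eta\sqrt N$. By (11), the matrix with rows $(1,h_j)$ has norm at most $2\sqrt N$. Expanding $z_j=(1,h_j)+(0,y_j)$ in $G_n$ and using (11) proves the first part of (15).

By (11) and (14), the vector $(R_n,\sum_j\varepsilon_jx_j)/\sqrt N$ is within $C\eta\sqrt m$ of $(0,W_n/\sqrt N)$. The latter has norm at most $1.1\sqrt m$ by (12). Multiplying by $NG_n^{-1}$, which is within $C\eta$ of $I$, proves the second part.

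**Step 4: The bias.** Put $X_n=\sum_{j\le n}x_j$. The first row of $G_n$ is $(N,X_n)$, so
$$p_n=R_n/\sqrt N-\langle X_n,q_n\rangle/N.$$
By (11), $\|\sum_jh_j\|\le C\eta^2N$. By (16) and (17), $\|\sum_ja_j\iota\xi_j\|\le C\eta^3N$. Thus
$$\Big\|X_n-\sum_{j\le n}a_jq_{j-1}\Big\|\le C\eta^2N.$$
Moreover, (12) and (15) give $\langle q_{j-1},q_n\rangle\ge(j-1)m/N-C\eta m$. Combining these bounds with $\iota|\zeta_t|\le C\eta^2\sqrt m$ yields
$$p_n+\iota\zeta_t\le C\eta^2\sqrt m-\frac{n(n-1)}{4N^2}\,\eta\sqrt m.$$
For $n\ge\nu$, the fraction is at least $1/20$. Equation (10) now gives both bounds on $\widetilde\phi_t$.

It remains to bound
$$M_t=\frac\alpha2+\frac{\alpha s_n}{\sqrt m}\Big(p_n+\iota\zeta_t+B_t\|q_n+\iota\xi_t\|\Big).$$
The last term in parentheses lies between $0.7\eta\iota^2\sqrt m$ and $1.43\eta\iota^2\sqrt m$. The first two sum to at most $\sqrt m\le0.1\eta\iota^2\sqrt m$ in absolute value. Since $\alpha\eta\iota^2=\eta^{3/2}$, the bounds on $M_t$ follow. ∎

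### Proof of Lemma 4

In the refreshed run, let $H_t=\{x:\langle x,v_t\rangle\ge b\}$. Put $E_t=H_t\setminus\bigcup_{s<t}H_s$ for $t\le T$, and let $E_{T+1}$ be the rest of $\mathbb R^m$. With one more independent copy $\Pi_{T+1}$, define
$$\Pi=\bigcup_{t\le T+1}(\Pi_t\cap E_t).$$

We first check the law of $\Pi$. Condition on the whole sequence $(g_t,\varepsilon_t)_{t\le T}$. Then $E_t$ is determined by $\Pi_1,\dots,\Pi_{t-1}$. Write $\mu$ for the intensity measure. For measurable $f\ge0$, the variable
$$\exp\Big(-\sum_{x\in\Pi_t\cap E_t}f(x)+\int_{E_t}(1-e^{-f})\,d\mu\Big)$$
has mean one given the earlier copies. The product over $t$ therefore has mean one. Since the $E_t$ partition $\mathbb R^m$, this says that $\Pi$ has the Laplace functional of a Poisson process with intensity $\mu$. So $\Pi$ has the required law and is independent of $(g_t,\varepsilon_t)_{t\le T}$. We drive the reduced run on $\Pi$ with these same variables.

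Suppose that, for all $s<t$, neither $\Pi_s$ nor $\Pi_t$ has a point in $H_s\cap H_t$. Then $\Pi\cap H_t=\Pi_t\cap H_t$ for every $t$. Under (9) these sets are nonempty, so the two runs coincide by induction.

We verify this supposition on the event constructed in Lemma 3, apart from further events of total probability $C/T$.

Since $\Lambda\le e^{b^2}$, a given copy contains a point of norm above $2\sqrt m$ with probability at most
$$e^{b^2-m/2}\le T^{-3}.\tag{18}$$
Let $u$ be a unit vector determined before an isotropic round $t$. Except with conditional probability $T^{-7}$, we have $\langle u,\xi_t\rangle\le4\sqrt L$. On the event of Lemma 3, this gives
$$\langle u,v_t\rangle\le\frac{2\sqrt m+4\iota\sqrt L}{0.7\iota\sqrt m}\le\frac3\iota.$$
Apply this to $u=v_s$ and to $u=x/\|x\|$ for $x\in\Pi_s\cap H_s$, for all $s<t$. The expected number of applications is at most $T^2(1+3L)$, so all succeed with high probability.

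Every such $x$ then satisfies $\langle x,v_t\rangle\le6\sqrt m/\iota<b$ by (8). Thus $\Pi_s$ misses $H_s\cap H_t$.

Also $\|v_s+v_t\|\le3/2$, so $H_s\cap H_t$ lies in a half-space at distance $4b/3$ from the origin. This half-space is determined before $\Pi_t$ is drawn. By Lemma 5, $\Pi_t$ meets it with probability at most $3Le^{-b^2/3}\le T^{-3}$. A union bound completes the proof. ∎

### Proof of Proposition 2

Work in the refreshed run, on the events of Lemmas 1 and 3. If $n<\nu$, then $\eta^2s_n\ge\eta^2\sqrt{m/2}\ge1$. Hence
$$16\gamma\widetilde\phi_t\le C\eta^2s_n<\tfrac12\eta^{3/2}s_n\le M_t.$$

Let $n_*$ be the largest integer with $\eta^{3/2}s_{n_*}>\gamma/4$, and note that $n_*\ge0$. Whenever $n>n_*$, we have $M_t\le\alpha+\gamma/2\le\gamma$. By Lemma 1, the number of decoy plays never exceeds $n_*+1+C_0\iota^2\le n_*+\nu$. Therefore $s_n\ge s_{n_*}/\sqrt2$, and $\eta^{3/2}s_n\ge\gamma/8$ throughout. For $n\ge\nu$, this gives
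$$\widetilde\phi_t\le\frac12-\frac{\gamma}{200\sqrt\eta}<0<M_t.$$
So $\mathcal H$ holds.

By Lemma 4 and (18), with probability at least $p_0-3\eta-T^{-3}\ge p_0/2$, the reduced run on $\Pi$ satisfies $\mathcal H$ and all points of $\Pi$ have norm at most $2\sqrt m$. Some finite realization with this norm bound therefore has $\mathbb P(\mathcal H\mid\Pi)\ge p_0/2$. Its decoys have norm at most $\sqrt{(1+4m)/\nu}\le1$. Now apply (1). ∎

### Proof of Proposition 3

The lower $m\times m$ block of $\Sigma_t^{-1}$ has trace at most $m+T$. At least $m/2$ of its eigenvalues are therefore at most $2(m+T)/m$. In each corresponding direction, the sample has variance at least $4r^2/m$.

Shifting a centered Gaussian can only decrease the mass of a centered ball (Anderson's inequality). So the best sampled value on $\{(0,x):\|x\|\le1\}$ is below $r$ with probability at most $\mathbb P(\chi^2_{\lceil m/2\rceil}\le m/4)\le0.1$.

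By Kolmogorov's maximal inequality, all partial sums of the noise on arm $e_1$ are at most $4\sqrt T$, except with probability $1/16$. In a given round, the perturbation of its value exceeds two standard deviations with probability below $0.03$. Outside these two events, once $e_1$ has been played at least $T/2$ times, its sampled value is at most
$$\Delta+11\iota/\sqrt T<r,$$
where we used $m\ge C$.

Thus each round has probability at most $0.2$ of being a play of $e_1$ preceded by at least $T/2$ others. The remaining plays of $e_1$ number at most $\lceil T/2\rceil\le2T/3$. Hence $\operatorname{Regret}(T)\ge\Delta T/8$.

If $T\ge m$, then $r\ge\iota m/(4\sqrt T)$. If $T<m$, then $\Delta=1$. Both cases give the claim. ∎

## Appendix B. Proofs of Section 4

### Proof of Theorem 2

Set
$$\ell=\log(10QT),\qquad\kappa=\min\{1,d^{3/2}/\sqrt{T\ell}\},\qquad r=\kappa\sqrt{\ell/d}.$$
Then $r^2T\le d^2$ and $r\le0.07\kappa$. Define
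$$\Gamma_t^{-1}=4dI+\sum_{s<t}\widetilde A_s\widetilde A_s^\top,\qquad\mu_t=\Gamma_t\sum_{s<t}\widetilde A_sY_s,\qquad E_t=\Theta^\star-\mu_t.$$
Let $\mathcal A_t$ be the centered ball of radius $r$, together with the arm $\kappa E_t$ whenever $\|E_t\|\le1$.

Draw $\Theta^\star\sim\mathcal N(0,I/(4d))$. Consider the *null run*, in which every query $q$ receives the answer $rq/\|q\|$. Condition on the policy's random seed and on the rewards before round $t$. All queries of round $t$ are then determined, and Gaussian conjugacy gives $E_t\sim\mathcal N(0,\Gamma_t)$. Moreover,
$$\Gamma_t\preceq\frac{I}{4d},\qquad\frac14\ge\operatorname{tr}\Gamma_t\ge\frac{d^2}{\operatorname{tr}\Gamma_t^{-1}}\ge\frac{d^2}{4d^2+r^2T}\ge\frac15.$$
For each query $q$,
$$\mathbb P\big(\langle\kappa E_t,q\rangle\ge r\|q\|\big)\le e^{-2dr^2/\kappa^2}=e^{-2\ell}.$$
By Bernstein's inequality and a Gaussian tail bound, except with probability $3e^{-cd}$,
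$$0.19\le\|E_t\|^2\le0.26,\qquad\langle E_t,\mu_t\rangle\ge-\|\mu_t\|/100.$$
A union bound shows that, with probability at least $1/2$, none of these exceptions occurs in any round.

On that event, every null answer is the unique maximizer over $\mathcal A_t$. The actual run therefore equals the null run. Since $E_1=\Theta^\star$, we also have $\|\Theta^\star\|\le1$ and $\|\mu_t\|\le2$. Thus
$$\langle\kappa E_t,\Theta^\star\rangle=\kappa\big(\|E_t\|^2+\langle E_t,\mu_t\rangle\big)\ge0.17\kappa.$$
The played action has mean at most $r\le0.07\kappa$, so every round costs at least $\kappa/10$.

By averaging, the event has conditional probability at least $1/2$ for some fixed $\Theta^\star$ in the unit ball. For that parameter, $\operatorname{Regret}(T)\ge\kappa T/20$. ∎

### Proof of Proposition 4

We follow Agrawal and Goyal (2013b) and use two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). First, with probability at least $1-1/T$,
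$$\|\widehat\Theta_t-\Theta^\star\|_{\Sigma_t^{-1}}\le\rho:=C\sqrt{dL}\quad\text{for all }t\le T.$$
Second, $\sum_t\|\widetilde A_t\|_{\Sigma_t}^2\le2d\log(1+T)$ always.

Take $\iota=\rho/\sqrt{\log(eQ)}$ and $w(A)=(\rho+2\iota\sqrt d)\|A\|_{\Sigma_t}$. Condition on $\mathcal A_t$ and on a history that satisfies the confidence bound at time $t$. Except with probability $Qe^{-d/2}$, all sampled values of every arm $A$ are within $w(A)$ of its mean.

Each sample overestimates the optimal arm with probability at least $\Phi(-\rho/\iota)\ge c/Q$. So, with probability at least $c$, the preceding bounds hold and some sample overestimates the optimal arm. In that case the gap of $\widetilde A_t$ is at most $w(\widetilde A_t)$.

Let $\overline A$ minimize $w$ among the arms $A$ whose gap is at most $w(A)$. It follows that $w(\overline A)\le C\,\mathbb E\,w(\widetilde A_t)$. Whenever the bounds on the sampled values hold, comparison with $\overline A$ shows that the gap of $\widetilde A_t$ is at most $2w(\overline A)+w(\widetilde A_t)$. Summing over rounds and applying the Cauchy–Schwarz inequality gives
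$$\operatorname{Regret}(T)\le C(\rho+\iota\sqrt d)\sqrt{dTL}+C.$$
This is the stated bound, because $\log(eQ)\le d$. ∎

## Appendix C. Auxiliary Proofs

**Lemma 5.** *If $y\ge b\ge0$, then $\Phi(-y)\le\Phi(-b)e^{-(y^2-b^2)/2}$. If $Z\sim\mathcal N(0,1)$, $y\in\mathbb R$ and $0<w\le L^{-1/2}$, then*
$$\mathbb P(|Z-y|\le w)\le Cw\sqrt L\,\mathbb P(Z>y)+T^{-8}.$$

*Proof.* Let $\varphi=\Phi'$. The ratio $\Phi(-y)/\varphi(y)=\int_0^\infty e^{-yu-u^2/2}du$ is decreasing, which proves the first claim.

For the second claim there are three cases. If $y<0$, the left side is at most $w$ and $\mathbb P(Z>y)\ge1/2$. If $y>5\sqrt L$, it is at most $\Phi(-4\sqrt L)\le T^{-8}$. Otherwise, the density on $[y-w,y+w]$ is at most $e^5\varphi(y)$, and the Mills ratio bound $\varphi(y)\le(1+y)\Phi(-y)$ applies. ∎

**Lemma 6.** *Let $(h_j,\varepsilon_j)$ be independent standard Gaussian vectors in $\mathbb R^m\times\mathbb R$, and let $CL\le m\le\nu$. Put $N_n=\nu+n$ and $W_n=\sum_{j\le n}\varepsilon_jh_j$. With high probability, all $0\le i\le n\le T$ satisfy*
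$$\Big\|\sum_{j\le n}(1,h_j)(1,h_j)^\top-nI\Big\|\le C\sqrt{mN_n},\qquad\Big|\sum_{j\le n}\varepsilon_j\Big|\le C\sqrt{nL},$$
$$|\langle W_i,W_n\rangle-im|\le C\sqrt{mLN_iN_n}.$$

*Proof.* With probability at least $1-2e^{-m}$, we have $\|\sum_{j\le n}h_jh_j^\top-nI\|\le C(\sqrt{nm}+m)$ (Vershynin 2018, Theorem 4.6.1). Also $\|\sum_{j\le n}h_j\|\le2\sqrt{nm}$ except with probability $e^{-m/2}$. These give the first bound. The second is a Gaussian tail bound.

Given the $\varepsilon_j$, write $W_i=ag$ and $W_n-W_i=a'g'$. Here $g,g'$ are independent standard Gaussian vectors, $a^2=\sum_{j\le i}\varepsilon_j^2$ and $a'^2=\sum_{i<j\le n}\varepsilon_j^2$. By Bernstein's inequality, except with probability $CT^{-3}$,
$$|a^2-i|\le C\sqrt{N_iL},\qquad a'^2\le2N_n,\qquad\big|\|g\|^2-m\big|+|\langle g,g'\rangle|\le C\sqrt{mL}.$$
Substitute into $\langle W_i,W_n\rangle=a^2\|g\|^2+aa'\langle g,g'\rangle$, use $m\le N_i\le N_n$, and take a union bound. ∎

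**Lemma 7.** *Suppose that, given the past, each $\xi_t\in\mathbb R^m$ is a centered Gaussian vector with covariance at most $2I$. With high probability, every $J\subseteq\{1,\dots,T\}$ satisfies $\|\sum_{t\in J}\xi_t\xi_t^\top\|\le C(m+|J|L)$.*

*Proof.* For a fixed set $J$ and unit vector $u$, iterated conditioning gives
$$\mathbb E\exp\Big(\frac18\sum_{t\in J}\langle u,\xi_t\rangle^2\Big)\le2^{|J|}.$$
Apply Markov's inequality. Take a union bound over the at most $T^k$ sets of each size $k\ge1$, and over a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. ∎
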